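\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wO}{\widetilde{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Lip}{Lip}

\title{A Barrier Proof of the Convergence Rates for Laplacian Learning\\ with Low Labeling Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
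\maketitle

\begin{abstract}
We revisit the theorem of Calder, Slep\v{c}ev and Thorpe that Laplacian learning on a random geometric graph, with length scale $\eps$ and labeling rate $\beta\gg\eps^2$, converges to the solution of a weighted Laplace equation. Their proof combines martingale estimates for a random walk, a boundary expansion of the graph Laplacian, the maximum principle, and $\Gamma$-convergence. We give a short proof from one explicit barrier and one pointwise inequality, which says that the labels act as an absorption term of size $\beta/\eps^2$. Evaluating the inequality at a maximum point gives the uniform error estimate, with no logarithmic factor. Summing it over the graph gives mean square convergence at length scales too small for pointwise consistency. The same argument covers labels placed near the boundary, where it also improves the rate. We include a direct proof of degeneracy for $\beta\ll\eps^2$.
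\end{abstract}

\section{Introduction}

In semi-supervised learning one knows the labels of a few data points and uses the geometry of the whole data set to predict the rest. Laplacian learning \cite{ZGL} does this by joining nearby points in a weighted graph and extending the labels harmonically. With too few labels the method fails: the extension is almost constant, apart from a spike at each labeled point \cite{NSZ,ST}.

Calder, Slep\v{c}ev and Thorpe \cite{CST} located the transition. Suppose that points interact at distance of order $\eps$, and that a fraction $\beta$ of the points in a fixed subdomain is labeled. They proved that the solution degenerates when $\beta\ll\eps^2$, and that it converges to the solution of a continuum boundary value problem when $\beta\gg\eps^2$, provided that the graph is dense enough. Their main theorem gives a uniform error of order $\eps\beta^{-1/2}\log(\beta^{1/2}/\eps)$, plus a sampling error, and gives mean square convergence on sparser graphs.

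The proof in \cite{CST} has several stages. Stopping times and Azuma's inequality show that a random walk started well inside the labeled region soon meets a label. An expansion of the graph Laplacian near the boundary, and barriers solving a family of equations on perturbed domains, carry the estimate to the rest of the graph. Mean square convergence then requires $\Gamma$-convergence and compactness in the $\mathrm{TL}^2$ topology of \cite{GTS}. Labels near the boundary are treated by a second random walk argument. Related later work concerns perturbed data \cite{TW} and the game-theoretic $p$-Laplacian \cite{CD}. We know of no other proof of the theorem.

In this paper we replace these stages by one comparison argument. Let $\cL_n$ be the graph Laplacian and $\Gamma_n$ the labeled set. If a function $w$ lies a height $m$ above the labels, we are free to lower it by $m$ on $\Gamma_n$. At an unlabeled vertex this gives
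\[
\cL_n(w-m\one_{\Gamma_n})=\cL_nw+mV_n,
\]
where $V_n$ is the total weight of the edges leading to labels. In the labeled region $V_n$ has size $\ell^{-2}$, with $\ell=\eps/\sqrt\beta$. The continuum solution has a corner along the edge of that region, and rounding the corner at scale $\ell$ costs $O(\ell^{-1})$ in the Laplacian. A height $m$ of order $\ell$ pays for this, and so the error is of order $\ell$. Since the barrier is a \emph{strict} supersolution, it also controls the $L^1$ error when the graph Laplacian is only weakly consistent. No compactness argument or Poincar\'e inequality is needed for that step.

Several ingredients come from earlier work. That many small Dirichlet obstacles act as a potential is classical in homogenization \cite{CM}. Barriers and the maximum principle were used on random graphs in \cite{Calder,GTM,SWO}. The closest of these is the work of Shi, Wang and Osher \cite{SWO}, where edges to labels also appear as a zeroth order term. They reweight those edges to be comparable to the full degree, which corresponds to $\ell\approx\eps$ and makes rounding unnecessary. Lemma~\ref{lem:parts} is a variant of the integration by parts behind the point integral method \cite{LSS}. Lemma~\ref{lem:transport} is the construction of \cite{CCS,CGT}, and the comparison of kernels under transport follows \cite{GTS}. Testing with a positive part is Stampacchia's method. The auxiliary function $\varphi$ in the barrier is adapted from \cite{CST}. Our contribution is the barrier at scale $\ell$ and its use in both the pointwise and the weak argument. We prove all the lemmas, using only Bernstein's inequality and textbook analysis on smooth domains.

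Section~\ref{sec:main} states the results. Sections~\ref{sec:well} and~\ref{sec:ill} treat the well-posed and ill-posed cases, and Section~\ref{sec:conc} comments on the scope of the method.

\section{Setting and Main Results}\label{sec:main}

Our hypotheses are those of \cite{CST}.
\begin{enumerate}
\item[\bf(A1)] The set $\Omega\subset\R^d$, $d\ge2$, is a bounded connected open set of class $C^3$. The points of $\Omega_n=\{x_1,\dots,x_n\}$ are independent samples from a probability measure $\dd\mu=\rho\dd x$, where $\rho\in C^2(\overline\Omega)$ is positive on $\overline\Omega$.
\item[\bf(A2)] The labels are the values of a function $g\in C^3(\overline\Omega)$.
\item[\bf(A3)] The kernel $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, continuous at $0$, at least $1$ on $[0,1]$, and zero on $[2,\infty)$.
\end{enumerate}
For any kernel $\kappa$ we write $\kappa_\eps(s)=\eps^{-d}\kappa(s/\eps)$. Every sample that falls in a region $\Lambda$ is labeled with probability $\beta\in(0,1]$, independently of the others, and $\Gamma_n$ is the set of labeled samples. There are two choices of region.
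\begin{description}
\item[Model 1.] $\Lambda=\wO$, a fixed nonempty open set of class $C^3$ with $\wO\subset\subset\Omega$.
\item[Model 2.] $\Lambda=\partial_\delta\Omega:=\{x\in\Omega:\dist(x,\partial\Omega)<\delta\}$, where $0<\delta\le\eps$.
\end{description}
The graph Laplacian is
\[
\cL_nf(x)=\frac1{n\eps^2}\sum_{y\in\Omega_n}\eta_\eps(|x-y|)\,(f(x)-f(y)),
\]
and Laplacian learning is the problem
\begin{equation}\label{eq:bvp}
\cL_nu_n=0\ \text{ in }\Omega_n\setminus\Gamma_n,\qquad u_n=g\ \text{ on }\Gamma_n.
\end{equation}
Positive constants $C,c$ depend only on $\Omega,\wO,\rho,\eta,g$, and on $p$ in Section~\ref{sec:ill}. Unless they carry a subscript, their values may vary between occurrences.

\subsection{Well-posedness results}

Let $\nn$ be the outer normal to $\Omega$. In {\bf Model 1} the limiting problem is
\begin{equation}\label{eq:pde1}
\Div(\rho^2\nabla u)=0\ \text{ in }\Omega\setminus\overline{\wO},\qquad u=g\ \text{ on }\overline{\wO},\qquad\partial_\nn u=0\ \text{ on }\partial\Omega.
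\end{equation}

\begin{theorem}[{\bf Model 1, Well-posed}]\label{thm:one}
Assume {\bf(A1--3)} and {\bf Model 1}. Let $u_n$ solve \eqref{eq:bvp} and let $u$ solve \eqref{eq:pde1}.
\begin{enumerate}[(i)]
\item If $\beta\ge\eps^2$ and $\eps\le\vt\le c$, then with probability at least $1-Cn\exp(-cn\eps^{d+2}\vt^2)$,
\[
\max_{\Omega_n}|u_n-u|\le C\Big(\frac{\eps}{\sqrt\beta}+\vt\Big).
\]
\item If $\eps_n\to0$, $\beta_n\gg\eps_n^2$ and $n\beta_n\eps_n^d\gg\log n$, then almost surely
\[
\lim_{n\to\infty}\frac1n\sum_{x\in\Omega_n}|u_n(x)-u(x)|^2=0.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
This is \cite[Theorem 2.1]{CST}, except that there $\eps/\sqrt\beta$ is multiplied by $\log(\sqrt\beta/\eps)$. Our bound implies that one for $\beta\ge2\eps^2$. For $\eps^2\le\beta<2\eps^2$ the logarithm has to be read as a constant, as it is in the proof of \cite[Theorem 3.11]{CST}. Indeed, it vanishes at $\beta=\eps^2$, where the error need not be small (Remark~\ref{rem:endpoint}). We do not assume that $u$ is $C^3$.
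\end{remark}

In {\bf Model 2} the limiting problem is
\begin{equation}\label{eq:pde2}
\Div(\rho^2\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.
\end{equation}

\begin{theorem}[{\bf Model 2, Well-posed}]\label{thm:two}
Assume {\bf(A1--3)} and {\bf Model 2}. Let $u_n$ solve \eqref{eq:bvp} and let $u$ solve \eqref{eq:pde2}. If $\beta\delta\ge\eps^2$ and $\eps\le\vt\le c$, then with probability at least $1-Cn\exp(-cn\eps^{d+2}\vt^2)$,
\[
\max_{\Omega_n}|u_n-u|\le C\Big(\frac{\eps^2}{\beta\delta}+\vt\Big).
\]
\end{theorem}

\begin{remark}
Theorem 2.4 of \cite{CST} assumes $\beta\delta\ge\eps\vt$ and gives the bound $C\vt\eps/(\beta\delta)$. It follows from Theorem~\ref{thm:two} because $\beta\delta\le\eps\le\vt$.
\end{remark}

\subsection{Ill-posedness results}

For $p>1$ let
\[
\cE_n(f)=\frac1{n^2\eps^p}\sum_{x,y\in\Omega_n}\eta_\eps(|x-y|)\,|f(x)-f(y)|^p.
\]
When $p=2$, minimizing $\cE_n$ subject to $f=g$ on $\Gamma_n$ is the same as solving \eqref{eq:bvp}. The next statement combines Theorems 2.9 and 2.12 of \cite{CST}.

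\begin{theorem}[{\bf Models 1 and 2, Ill-posed}]\label{thm:ill}
Assume {\bf(A1--3)}, $\eps_n\to0$, $n\eps_n^d\gg\log n$ and $n\eps_n^p\gg\log n$. Suppose that $\beta_n\ll\eps_n^p$ in {\bf Model 1}, or $\beta_n\delta_n\ll\eps_n^p$ in {\bf Model 2}. Let $u_n$ minimize $\cE_n$ subject to $u_n=g$ on $\Gamma_n$, with the convention $u_n=0$ if $\Gamma_n$ is empty. Then almost surely there is a bounded sequence of numbers $\bar u_n$ with
\[
\lim_{n\to\infty}\frac1n\sum_{x\in\Omega_n}|u_n(x)-\bar u_n|^p=0.
\]
In particular $(u_n)$ is precompact in $\mathrm{TL}^p$, and all its limit points are constants.
\end{theorem}

\section{The Well-Posed Case}\label{sec:well}

We compute the nonlocal Laplacian in Section~\ref{sec:nonlocal}, compare it with $\cL_n$ in Section~\ref{sec:random}, and build the barrier in Section~\ref{sec:barrier}. The theorems follow in Section~\ref{sec:proofs}. To treat the models together, set
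\[
\begin{array}{llll}
D=\Omega\setminus\overline{\wO},\quad&\Sigma=\partial\wO,\quad&\ell=\eps/\sqrt\beta\quad&\text{in {\bf Model 1}},\\[2pt]
D=\Omega,&\Sigma=\partial\Omega,&\ell=\eps^2/(\beta\delta)\quad&\text{in {\bf Model 2}}.
\end{array}
\]
The hypotheses of the theorems give $\eps\le\ell\le1$. The weight of the edges leading to labels, and its continuum counterpart, are
\[
V_n(x)=\frac1{n\eps^2}\sum_{y\in\Gamma_n}\eta_\eps(|x-y|),\qquad
V(x)=\frac\beta{\eps^2}\int_\Lambda\eta_\eps(|x-y|)\dd\mu(y).
\]
Because the boundaries are smooth,
\begin{equation}\label{eq:volume}
\mu(A\cap B(x,s))\ge cs^d\qquad\text{for }A\in\{\Omega,\wO\},\ x\in A,\ 0<s\le1.
\end{equation}
In particular, in {\bf Model 1},
\begin{equation}\label{eq:Vlower}
V\ge c_0\ell^{-2}\quad\text{in }\wO.
\end{equation}

\subsection{An identity for the nonlocal Laplacian}\label{sec:nonlocal}

Extend $b=2\nabla\rho/\rho$ to a bounded Lipschitz field on $\R^d$ and put $\cL=-\Delta-b\cdot\nabla$. In $\Omega$ we have $\cL f=-\rho^{-2}\Div(\rho^2\nabla f)$. Call a measurable kernel $\kappa$ \emph{admissible} if $\frac12\one_{[0,1/2]}\le\kappa\le\eta$, and define
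\[
\cL^\kappa f(x)=\frac1{\eps^2}\int_\Omega\kappa_\eps(|x-y|)(f(x)-f(y))\dd\mu(y),\qquad H(s)=\int_s^\infty\tau\kappa(\tau)\dd\tau.
\]
The kernel $H$ is nonnegative, Lipschitz, zero on $[2,\infty)$, and at least $c$ on $[0,\frac14]$. By \eqref{eq:volume},
\begin{equation}\label{eq:Hmass}
c\le\int_\Omega H_\eps(|x-y|)\dd\mu(y)\le C\qquad\text{for }x\in\Omega.
\end{equation}
All constants are uniform over admissible kernels.

\begin{lemma}\label{lem:parts}
Let $f\in C^2(\R^d)$ and $x\in\Omega$, and write $z_s=x+s(y-x)$. Then
\begin{align*}
\cL^\kappa f(x)={}&\int_\Omega H_\eps(|x-y|)\Big(\int_0^1s\,\cL f(z_s)\dd s+O(\eps\|f\|_{C^2})\Big)\dd\mu(y)\\
&+\int_{\partial\Omega}H_\eps(|x-y|)\Big(\partial_\nn f(y)+O(\eps\|f\|_{C^2})\Big)\rho(y)\dd S(y).
\end{align*}
\end{lemma}

\begin{proof}
Let $F(y)=\rho(y)\int_0^1\nabla f(z_s)\dd s$. Then
\[
\rho(y)(f(x)-f(y))=F(y)\cdot(x-y),\qquad\nabla_yH_\eps(|x-y|)=\eps^{-2}\kappa_\eps(|x-y|)(x-y).
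\]
The divergence theorem gives
\[
\cL^\kappa f(x)=\int_\Omega\nabla_yH_\eps\cdot F\dd y=-\int_\Omega H_\eps\Div F\dd y+\int_{\partial\Omega}H_\eps\,F\cdot\nn\dd S,
\]
and
\[
\Div F(y)=\rho(y)\int_0^1\Big(s\,\Delta f(z_s)+\tfrac12b(y)\cdot\nabla f(z_s)\Big)\dd s.
\]
Only $|y-x|\le2\eps$ contributes. For such $y$, both $\int_0^1\frac12b(y)\cdot\nabla f(z_s)\dd s$ and $\int_0^1s\,(b\cdot\nabla f)(z_s)\dd s$ equal $\frac12(b\cdot\nabla f)(y)+O(\eps\|f\|_{C^2})$. Likewise $F(y)/\rho(y)=\nabla f(y)+O(\eps\|f\|_{C^2})$.
\end{proof}

\subsection{Estimates on random graphs}\label{sec:random}

In this subsection $\eps\le1$, $n\ge2$, and $w$ is a deterministic function on $\R^d$ with $\Lip(w)\le C$. The first lemma is the only probabilistic input to the uniform estimates.

\begin{lemma}\label{lem:conc}
Let $0<\vt\le1$ and $s>0$.
\begin{enumerate}[(a)]
\item With probability at least $1-Cn\exp(-cn\eps^{d+2}\vt^2)$, we have $|\cL_nw-\cL^\eta w|\le\vt$ on $\Omega_n$.
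\item With probability at least $1-2n\exp(-cn\eps^{d+2}s)$, we have $V_n\ge\frac14V-s$ on $\Omega_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a union bound it suffices to consider one vertex $x=x_i$, on whose position we condition. We apply Bernstein's inequality \eqref{eq:bernstein} to the other $n-1$ samples.

(a) The variables $\eps^{-2}\eta_\eps(|x-x_j|)(w(x)-w(x_j))$ have mean $\cL^\eta w(x)$, are bounded by $C\eps^{-d-1}$, and have second moment at most $C\eps^{-d-2}$. So their average is within $\vt/2$ of the mean with the required probability. Dividing their sum by $n$ instead of $n-1$ changes the mean by at most $C/(n\eps)$. This is at most $\vt/2$ unless $n\eps\vt\le C$, in which case the claim is vacuous.

(b) The variables $\eps^{-2}\eta_\eps(|x-x_j|)\one_{\Gamma_n}(x_j)$ lie in $[0,M]$, where $M=\eta(0)\eps^{-d-2}$. They have mean $V(x)$ and second moment at most $MV(x)$. Taking the deviation $V(x)/2+s$ in \eqref{eq:bernstein}, we see that their average is at least $V(x)/2-s$, except with probability $2\exp(-cns/M)$. The term $j=i$ is nonnegative, and $\frac12\le\frac{n-1}n\le1$.
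\end{proof}

The other two lemmas serve for sparser graphs. Let $\mu_n=\frac1n\sum_i\delta_{x_i}$ and $\langle f,h\rangle=\int fh\dd\mu_n$.

\begin{lemma}\label{lem:transport}
Let $0<\theta\le\frac14$. With probability at least $1-Cn\exp(-cn\eps^d\theta^{d+2})$ there are measurable maps $T:\Omega\to\Omega_n$ and $a:\Omega\to[1-\theta,1+\theta]$ such that
\begin{equation}\label{eq:transport}
|Tx-x|\le\theta\eps\ \text{ for all }x\in\Omega,\qquad\int f\dd\mu_n=\int_\Omega(f\circ T)\,a\dd\mu\ \text{ for all }f:\Omega_n\to\R.
\end{equation}
On this event the graph is connected, and $\frac1n\sum_{y\in\Omega_n}\eta_\eps(|x-y|)\le C$ for all $x$.
\end{lemma}

\begin{proof}
Partition $\Omega$ into the Voronoi cells $Q$ of a maximal $\theta\eps/2$-separated subset. Each cell has diameter at most $\theta\eps$, and $\mu(Q)\ge c(\theta\eps)^d$ by \eqref{eq:volume}. We may assume $n(\theta\eps)^d\ge1$, since otherwise the claim is vacuous. Then there are at most $Cn$ cells, and by \eqref{eq:bernstein} all of them satisfy $|\mu_n(Q)-\mu(Q)|\le\theta\mu(Q)$ with the stated probability. Set $a=\mu_n(Q)/\mu(Q)$ on $Q$. Cut $Q$ into pieces of equal $\mu$-measure, one for each sample in $Q$, and let $T$ send each piece to its sample. This proves \eqref{eq:transport}.

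If $|x-y|\le\eps/2$ then $|Tx-Ty|\le\eps$. Since $\Omega$ is connected and $T$ is onto, the graph is connected. The last claim follows from $\mu_n(B(x,2\eps))\le2\mu(B(x,3\eps))\le C\eps^d$.
\end{proof}

\begin{lemma}\label{lem:weak}
Assume the event of Lemma~\ref{lem:transport}, and let $\kappa$ be the admissible kernel $\kappa(s)=(1-\theta)^2\eta(s+2\theta)$. Then for every $v:\Omega_n\to\R$,
\[
\langle\cL_n(w+v),v\rangle\ge\int_\Omega(v\circ T)\,\cL^\kappa w\dd\mu-C\theta.
\]
\end{lemma}

\begin{proof}
On $\Omega\times\Omega$ define
\[
\nabla_\eps f=\frac{f(x)-f(y)}\eps,\qquad k=a(x)a(y)\eta_\eps(|Tx-Ty|),\qquad k_0=\kappa_\eps(|x-y|).
\]
Since $\eta$ is non-increasing, $k_0\le k\le(1+\theta)^2\eta_\eps\big((|x-y|-2\theta\eps)_+\big)$. In particular $k=k_0=0$ for $|x-y|\ge3\eps$. Moreover
\[
\int_0^3\big[\eta((s-2\theta)_+)-\eta(s+2\theta)\big]\dd s=2\theta\eta(0)+\int_0^{2\theta}\eta(s)\dd s\le4\theta\eta(0),
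\]
so polar coordinates give $\iint k\le C$ and $\iint(k-k_0)\le C\theta$. Here and below double integrals are taken against $\mu\otimes\mu$. By \eqref{eq:transport} and the symmetry of $k$ and $k_0$,
\[
\langle\cL_n(w+v),v\rangle-\int_\Omega(v\circ T)\,\cL^\kappa w\dd\mu=\frac12\iint(kX^2+RX),
\]
where $X=\nabla_\eps(v\circ T)$ and $R=k\nabla_\eps(w\circ T-w)+(k-k_0)\nabla_\eps w$. As $w$ is Lipschitz, $|R|\le C(\theta k+k-k_0)$. The integrand vanishes where $k=0$, and elsewhere
\[
kX^2+RX\ge-\frac{R^2}{4k}\ge-C(\theta^2k+k-k_0).
\]
Integrating proves the lemma.
\end{proof}

\subsection{The barrier}\label{sec:barrier}

Let $\varphi$ solve
\[
\cL\varphi=2\ \text{ in }D,\qquad\varphi=0\ \text{ on }\Sigma,\qquad\partial_\nn\varphi=1\ \text{ on }\partial D\setminus\Sigma.
\]
Every component of $D$ borders on $\Sigma$, so this problem, like \eqref{eq:pde1} and \eqref{eq:pde2}, has a unique weak solution. The Dirichlet and Neumann parts of $\partial D$ are disjoint compact $C^3$ hypersurfaces, the second being empty in {\bf Model 2}. Schauder theory \cite[Chapters 6 and 8]{GT} therefore gives $u,\varphi\in C^{2,1/2}(\overline D)$. Extend these two functions from $\overline D$ to compactly supported functions $U,\Phi\in C^{2,1/2}(\R^d)$, and extend $g$ in the same way \cite[Lemma 6.37]{GT}. We also recall that the signed distance to $\partial D$ is $C^2$ near $\partial D$ \cite[Lemma 14.16]{GT}.

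\begin{lemma}\label{lem:barrier}
Let $\eps\le\vt\le c$. There is a deterministic $w\in C^2(\R^d)$ such that
\begin{gather}
\Lip(w)\le C,\qquad|w-g|\le C\ell\ \text{ in }\Lambda,\qquad|w-u|\le C(\ell+\vt)\ \text{ in }\Omega,\label{eq:close}\\
\cL^\eta w\ge3\vt-C_1\ell V\quad\text{in }\Omega.\label{eq:super}
\end{gather}
In {\bf Model 1}, with $\wO_\eps=\{x\in\wO:\dist(x,\partial\wO)>\eps\}$, we also have, for every admissible $\kappa$,
\begin{equation}\label{eq:super1}
\cL^\kappa w\ge3\vt-C_2\ell^{-1}\one_{\wO_\eps}\quad\text{in }\Omega.
\end{equation}
\end{lemma}

\begin{proof}
1. We first construct a strict supersolution near $\overline D$. Let $r=\dist(\cdot,D)$. The function $\cL U$ is $\frac12$-H\"older and vanishes on $\overline D$, so $\cL U\ge-Kr^{1/2}$ for a constant $K$. In a fixed neighborhood of $\overline D$ we have $\cL\Phi\ge1$, the function $r^{5/2}$ is $C^2$, and
\[
-\cL(r^{5/2})=\tfrac{15}4r^{1/2}+O(r^{3/2})\ge r^{1/2}.
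\]
Let $\chi$ be a smooth cutoff, supported in that neighborhood and equal to $1$ on $\{r<r_0\}$ for some $r_0>0$. For $0<t\le1$ put
\[
W=U+t\Phi-K\chi r^{5/2}.
\]
Then $\|W\|_{C^2}\le C$ uniformly in $t$, $W=u+t\varphi$ on $\overline D$, $W=g$ on $\Sigma$, and $\cL W\ge t$ on $\{r<r_0\}$.

Take $t=M\vt$ with $M$ a large constant. Then take $c$ so small that $t\le1$, $3\eps<r_0$ and, in {\bf Model 1}, $2\eps<\dist(\wO,\partial\Omega)$. Let $x\in\Omega$ with $r(x)\le\eps$. By \eqref{eq:Hmass}, the first integral in Lemma~\ref{lem:parts} is at least a fixed multiple of $t/2-C\eps$. This exceeds $3\vt$ for large $M$, and so
\begin{equation}\label{eq:W}
\cL^\kappa W(x)\ge3\vt+\int_{\partial\Omega}H_\eps(|x-y|)\,(\partial_\nn W-C\eps)\,\rho\dd S(y).
\end{equation}

2. In {\bf Model 1} we have $\partial_\nn W=t\ge M\eps$ on $\partial\Omega$, so the integral in \eqref{eq:W} is nonnegative for large $M$. It remains to truncate $W-g$ inside $\wO$. Fix $N\ge\Lip(W-g)$ independent of $t$, and $h\in C_c^\infty(\R)$ with $h(s)=s$ for $|s|\le3N$. Define
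\[
w=g+\ell\,h\Big(\frac{W-g}\ell\Big)\ \text{ in }\wO,\qquad w=W\ \text{ elsewhere}.
\]
In $\wO$ we have $|W-g|\le Nr$. Since $\eps\le\ell$, it follows that $w=W$ on $\{r\le3\eps\}$. Thus $w$ is $C^2$, and the chain rule gives $\Lip(w)\le C$ and $\|w\|_{C^2}\le C/\ell$. The other bounds in \eqref{eq:close} hold because $h$ and $\varphi$ are bounded.

If $x\in\Omega\setminus\wO_\eps$, then $r(x)\le\eps$ and $\cL^\kappa w(x)=\cL^\kappa W(x)\ge3\vt$. If $x\in\wO_\eps$, the boundary integral in Lemma~\ref{lem:parts} vanishes, and so $|\cL^\kappa w(x)|\le C/\ell$. This proves \eqref{eq:super1}, and \eqref{eq:super} follows from \eqref{eq:Vlower}.

3. In {\bf Model 2} take $w=W$ and $\kappa=\eta$. Since $W=g$ on $\partial\Omega$ and $\delta\le\ell$, we have \eqref{eq:close}. Monotonicity of $\eta$ gives $H_\eps\le2\eta_\eps$, and also $|\nabla_yH_\eps|\le2\eta_\eps/\eps\le2\eta_\eps/\delta$. The fundamental theorem of calculus along inward normal segments of length $\delta$ now yields
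\[
\int_{\partial\Omega}H_\eps\dd S\le C\int_{\partial_\delta\Omega}\Big(\frac{H_\eps}\delta+|\nabla_yH_\eps|\Big)\dd y\le\frac C\delta\int_{\partial_\delta\Omega}\eta_\eps(|x-y|)\dd\mu(y)=C\ell V(x).
\]
Since $|\partial_\nn W|\le C$, inequality \eqref{eq:W} gives \eqref{eq:super}.
\end{proof}

\subsection{Proofs of well-posedness results}\label{sec:proofs}

The labels enter through the following inequality.

\begin{lemma}\label{lem:key}
Let $u_n$ solve \eqref{eq:bvp}, let $m\ge0$, and suppose that $w\ge g+m$ on $\Gamma_n$. Put $v=(u_n-w)_+$. Then
\begin{equation}\label{eq:key}
\cL_nv+\cL_nw+mV_n\le0\qquad\text{at every vertex where }v>0.
\end{equation}
\end{lemma}

\begin{proof}
We have $u_n\le w+v-m\one_{\Gamma_n}$ on $\Omega_n$. A vertex $x$ with $v(x)>0$ is unlabeled, and equality holds there. Hence
\[
0=\cL_nu_n(x)\ge\cL_n(w+v-m\one_{\Gamma_n})(x)=\cL_nw(x)+\cL_nv(x)+mV_n(x).\qedhere
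\]
\end{proof}

In both proofs below, $m$ is a constant multiple of $\ell$. We take $w$ from Lemma~\ref{lem:barrier} and add to it a constant $C\ell$, so that $w\ge g+m$ in $\Lambda$. This preserves \eqref{eq:close}--\eqref{eq:super1}, with the same $C_1,C_2$. Then \eqref{eq:key} holds for $v=(u_n-w)_+$, and
\begin{equation}\label{eq:reduce}
(u_n-u)_+\le v+C(\ell+\vt)\quad\text{on }\Omega_n.
\end{equation}
Bounds for $(u-u_n)_+$ follow on replacing $g$ by $-g$.

\begin{proof}[Proof of Theorems~\ref{thm:one}(i) and~\ref{thm:two}]
Take $m=4C_1\ell$, and apply Lemma~\ref{lem:conc} with $s=\vt/(4C_1)$. With probability at least $1-Cn\exp(-cn\eps^{d+2}\vt^2)$, inequality \eqref{eq:super} gives
\[
\cL_nw+mV_n\ge(2\vt-C_1\ell V)+(C_1\ell V-\ell\vt)\ge\vt>0\quad\text{on }\Omega_n.
\]
At a maximum point of $v$ we have $\cL_nv\ge0$, so a positive maximum would contradict \eqref{eq:key}. Therefore $v=0$, and \eqref{eq:reduce} is the required estimate.
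\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(ii)]
Let $\eps\le\vt\le c$, where we may assume $c\le\frac12$. Apply Lemma~\ref{lem:transport} with $\theta=\vt^2$ and Lemma~\ref{lem:conc}(b) with $s=c_0\ell^{-2}/8$. Outside an event of probability at most
\begin{equation}\label{eq:fail}
Cn\exp(-cn\eps^d\vt^{2d+4})+2n\exp(-cn\beta\eps^d),
\end{equation}
we have \eqref{eq:transport} and, by \eqref{eq:Vlower}, $V_n\ge c_0\ell^{-2}/8$ on $\Omega_n\cap\wO$. Take $m=16C_2\ell/c_0$, and let $\kappa$ be the kernel of Lemma~\ref{lem:weak}. Since $a\ge\frac12$ and $T(\wO_\eps)\subset\wO$, inequality \eqref{eq:super1} gives
\[
\cL^\kappa w+m\,a\,(V_n\circ T)\ge3\vt\quad\text{in }\Omega.
\]
Multiply \eqref{eq:key} by $v$, average over $\Omega_n$, and use Lemma~\ref{lem:weak} and $a\le3$:
\begin{align*}
0\ge\langle\cL_n(w+v)+mV_n,v\rangle
&\ge\int_\Omega\big(\cL^\kappa w+m\,a\,(V_n\circ T)\big)(v\circ T)\dd\mu-C\vt^2\\
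&\ge\vt\int v\dd\mu_n-C\vt^2.
\end{align*}
Thus $\int v\dd\mu_n\le C\vt$. The graph is connected, and $\Gamma_n$ is nonempty because $V_n>0$ on $T(\wO_\eps)$. So the maximum principle gives $|u_n|\le\|g\|_\infty$. Together with \eqref{eq:reduce} for $g$ and $-g$, this shows that
\[
\int|u_n-u|^2\dd\mu_n\le C\int|u_n-u|\dd\mu_n\le C(\ell+\vt).
\]
By hypothesis $\ell_n\to0$ and $n\eps_n^d\ge n\beta_n\eps_n^d\gg\log n$. Choose $\vt_n\ge\eps_n$ tending to $0$ so slowly that $n\eps_n^d\vt_n^{2d+4}\gg\log n$. Then \eqref{eq:fail} is summable in $n$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{remark}\label{rem:endpoint}
At $\beta=\eps^2$ the error need not tend to zero. In {\bf Model 1} let $0\ne g\in C_c^\infty(\wO)$, so that $u=g$. Take $\eps=n^{-1/(d+5)}$ and $\vt=2\eps$, and write $E=\max_{\Omega_n}|u_n-g|$. By Lemmas~\ref{lem:parts} and~\ref{lem:conc}(a), with probability tending to one, $\cL_ng$ is uniformly within $O(\eps)$ of a fixed positive multiple of $\rho\,\cL g$. Since $\int_\Omega g\rho\,\cL g\dd\mu=\int_\Omega\rho^2|\nabla g|^2\dd x>0$, we have $|\cL_ng|\le C$ and $\langle\cL_ng,g\rangle\ge c$, again with probability tending to one. Likewise $|\Gamma_n|\le2n\beta$ and, by the degree bound in Lemma~\ref{lem:transport}, $|\cL_nu_n|\le C(1+\eps^{-2}E)\one_{\Gamma_n}$. Hence
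\[
c\le\langle\cL_ng,g-u_n\rangle+\langle g,\cL_nu_n\rangle\le CE+C\beta(1+\eps^{-2}E)\le C(E+\eps^2).
\]
So the term $\eps/\sqrt\beta$ in Theorem~\ref{thm:one}(i) cannot carry a factor that vanishes at $\beta=\eps^2$.
\end{remark}

\section{The Ill-Posed Case}\label{sec:ill}

As in \cite{ST,CST}, the reason for degeneracy is that spikes cost little energy. A single competitor is enough to exploit this. We then use the standard mollification argument for nonlocal energies \cite{BBM,GTS}.

\begin{proof}[Proof of Theorem~\ref{thm:ill}]
In either model, each sample is labeled with probability $q_n=o(\eps_n^p)$. By \eqref{eq:bernstein} and the Borel--Cantelli lemma, almost surely for all large $n$,
\[
|\Gamma_n|\le2nq_n+C\log n=o(n\eps_n^p),
\]
and the event of Lemma~\ref{lem:transport} holds with $\theta=\frac14$. The graph is then connected, so $|u_n|\le\|g\|_\infty$, since otherwise truncation would lower the energy. The degree bound gives
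\[
\cE_n(u_n)\le\cE_n(g\one_{\Gamma_n})\le\frac{C|\Gamma_n|}{n\eps_n^p}\to0.
\]
Let $f_n=u_n\circ T$. Since $|x-y|\le\eps_n/2$ implies $|Tx-Ty|\le\eps_n$,
\[
I_n:=\eps_n^{-d-p}\iint_{\{x,y\in\Omega:\,|x-y|\le\eps_n/2\}}|f_n(x)-f_n(y)|^p\dd x\dd y\le C\cE_n(u_n)\to0.
\]
Let $\zeta_n$ be a standard mollifier of radius $\eps_n/2$, and let $\Omega'\subset\subset\Omega$ be a smooth connected open set. Since $\int\zeta_n=1$ and $\int\nabla\zeta_n=0$, H\"older's inequality gives, for large $n$,
\[
\eps_n^{-p}\|\zeta_n*f_n-f_n\|_{L^p(\Omega')}^p+\|\nabla(\zeta_n*f_n)\|_{L^p(\Omega')}^p\le CI_n.
\]
By the Poincar\'e inequality in $W^{1,p}(\Omega')$, the integral of $|f_n(x)-f_n(y)|^p$ over $\Omega'\times\Omega'$ tends to zero. Such sets $\Omega'$ exhaust $\Omega$ and the $f_n$ are uniformly bounded, so the same holds over $\Omega\times\Omega$. Now \eqref{eq:transport} and Jensen's inequality prove the claim with $\bar u_n=\int u_n\dd\mu_n$.

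Finally, the $p$th power of the $\mathrm{TL}^p$ distance from $(\mu_n,u_n)$ to $(\mu,f)$ is by definition the infimum of $\int(|x-y|^p+|u_n(x)-f(y)|^p)\dd\pi$ over couplings $\pi$ of $\mu_n$ and $\mu$. For the constant $f=\bar u_n$ it tends to zero, because $\mu_n\to\mu$ weakly almost surely. The last assertion follows since $(\bar u_n)$ is bounded.
\end{proof}

\section{Conclusions}\label{sec:conc}

Both well-posedness theorems of \cite{CST} follow from inequality \eqref{eq:key} and the barrier of Lemma~\ref{lem:barrier}. The uniform error is $O(\ell+\vt)$, with $\ell=\eps/\sqrt\beta$ for interior labels and $\ell=\eps^2/(\beta\delta)$ for labels near the boundary.

The barrier uses the smoothness in {\bf(A1)}, so we do not recover the extension of Theorem~\ref{thm:one}(ii) to Lipschitz domains noted in \cite[Remark 2.3]{CST}. We also do not address the questions left open there, namely well-posedness for $\eps^2\ll\beta\lesssim\log n/(n\eps^d)$ and for $p\ne2$.

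\appendix
\section{Concentration Inequalities}

We use only Bernstein's inequality \cite[Chapter 2]{BLM}. If $Y_1,\dots,Y_N$ are independent copies of a random variable $Y$ with $|Y|\le M$ and $\mathbb E Y^2\le\sigma^2$, then for $t>0$,
\begin{equation}\label{eq:bernstein}
\mathbb P\Big(\Big|\frac1N\sum_{j=1}^NY_j-\mathbb EY\Big|\ge t\Big)\le2\exp\Big(-\frac{Nt^2}{2\sigma^2+\frac43Mt}\Big).
\end{equation}

\end{document}
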